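# A Short Proof of the Equilibrium Theorem for Collecting Privacy-Preserving Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ying and Zhang designed a payment mechanism with which an untrusted principal buys noisy versions of private bits. Their main theorem says that ε-differentially private randomized response is a Nash equilibrium of this mechanism. It assumes exchangeable bits with nonzero covariance and a nondecreasing, convex, continuously differentiable privacy cost. Each report is scored against a peer, who is understood to be chosen without looking at the reported bits. We give a short, self-contained proof in the same generality. It consists of one covariance calculation, the sum of two privacy constraints, and a tangent line. It needs no classification of best responses, and it covers both signs of the covariance and all forms of non-participation at once.**

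## I. Introduction

People who distrust a data collector can protect themselves by adding noise to their answers. The collector, called the *principal*, must know the amount of noise to interpret these answers, but cannot observe it. Wang, Ying and Zhang [1] showed that the principal can set the noise level through payments. For each $\epsilon>0$ they gave a mechanism under which it is a Nash equilibrium for every individual to participate and to flip her private bit with probability $1/(e^\epsilon+1)$. Their model has exchangeable, correlated bits and a convex privacy cost, and is recalled in Section III.

The obstacle to proving this theorem is the range of possible deviations. An individual may lie or abstain, with probabilities that depend on her bit. Her strategy thus has four free parameters. Her cost depends on a maximum of log-likelihood ratios, so her utility is in general neither smooth nor concave in these parameters.

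In this paper, we bound the utility through a single number $d$: the amount by which holding a 1 raises the probability of reporting a 1. The expected payment is at most an affine function of $d$, and a strategy with privacy level $\xi$ has $d\le\tanh(\xi/2)$. Hence the utility of every strategy is at most a concave function of its privacy level. This function peaks at $\epsilon$, where randomized response attains it.

## II. Related Work

The model, the mechanism and the three numbered results below are from [1]. That paper defers its proofs to a technical report [2], which we have not been able to consult. Our comparison is therefore with the published analyses of closely related games.

The closest is [3], by the same authors. Its treatment of best responses rests on a classification lemma [3, Lemma 1]: under nonnegative payments, an equilibrium strategy is either a symmetric randomized response or independent of the private bit. Akbay, Wang and Zhang [4] extend this lemma to social learning. To verify an equilibrium along this route, one proves the classification, optimizes over the symmetric responses, and compares the result with the uninformative strategies. Our proof keeps only a one-variable optimization, of the kind that already appears in [3].

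The ingredients have precedents. Randomized response is due to Warner [5], and peer prediction to Miller, Resnick and Zeckhauser [6]. For positively correlated bits, the mechanism rewards agreement in inverse proportion to the frequency of the answer, as the peer truth serum does [7]. Measuring agreement in excess of chance, which for bits is a covariance up to scale, underlies the mechanism of Dasgupta and Ghosh [8] and its analysis by Shnayder et al. [9]. The bound $d\le\tanh(\xi/2)$ is also known. It follows from the binary-input case of Kairouz, Oh and Viswanath [10, Theorem 6], and we include its two-line derivation.

Our contribution is the pointwise payment bound (8), which lets these ideas handle all deviations together. No external result is used in the proof of the main theorem.

## III. Model

There are $N\ge2$ players, and player $i$ holds a private bit $S_i$. The law of $S=(S_1,\ldots,S_N)$ is publicly known and invariant under permutations of the players. For $i\ne j$, write
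$$P_1=\mathbb P(S_i=1),\qquad P_0=1-P_1,\qquad D=\operatorname{Cov}(S_i,S_j).$$
As in [1], we assume $D\neq0$.

Player $i$ submits $X_i\in\{0,1,\perp\}$, where $\perp$ means that she does not participate. Her strategy $\sigma_i$ specifies the law of $X_i$ for each value of $S_i$. Players randomize independently given $S$. A payment mechanism $R$ pays her $R_i(X)$, where $X=(X_1,\dots,X_N)$. The principal wants to estimate $\bar S=\frac1N\sum_iS_i$.

**Definition 1.** An estimator $\hat\mu$ is *$(\alpha,\delta)$-accurate* if $\mathbb P(|\hat\mu-\bar S|>\alpha)\le\delta$.

**Definition 2.** The *privacy level* $\zeta(\sigma_i)$ is the least $\xi\ge0$ such that
$$\mathbb P_{\sigma_i}(X_i\in\mathcal E\mid S_i=s)\le e^{\xi}\,\mathbb P_{\sigma_i}(X_i\in\mathcal E\mid S_i=1-s)\tag{1}$$
for all $\mathcal E\subseteq\{0,1,\perp\}$ and $s\in\{0,1\}$. It is $\infty$ if there is no such $\xi$.

A strategy of level $\xi$ costs its player $g(\xi)$. The function $g$ is nondecreasing, convex and continuously differentiable on $[0,\infty)$, with $g(0)=0$. We set $g(\infty)=\lim_{\xi\to\infty}g(\xi)$. A larger value would only make deviations less attractive.

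**Definition 3.** A strategy profile is a *Nash equilibrium* if no player $i$ can raise her *utility* $\mathbb E[R_i(X)]-g(\zeta(\sigma_i))$ by changing only her own strategy.

## IV. The Payment Mechanism for Quality Control

Define
$$h(\xi)=\frac{e^\xi-1}{e^\xi+1}=\tanh\frac\xi2,\qquad h(\infty)=1.$$
Since $h'(\xi)=1/(1+\cosh\xi)$, the function $h$ is strictly concave on $[0,\infty)$. Fix $\epsilon>0$ and put
$$t=h(\epsilon),\qquad c=\frac{g'(\epsilon)}{h'(\epsilon)}=\frac{g'(\epsilon)(e^\epsilon+1)^2}{2e^\epsilon}\ge0.\tag{2}$$

*The payment mechanism $R^{(N,\epsilon)}$ of [1]:*

1) A player receives nothing if she abstains or is the only participant.
2) Any other player $i$ is assigned a participating peer $j\neq i$ and receives
$$R_i^{(N,\epsilon)}(X)=c\,A_{X_i,X_j}.\tag{3}$$

In [1] the choice of peer is left arbitrary. We take this to mean any rule that depends on the set of participants and on independent randomness, but not on the reported bits. Remark 2 shows that the theorem can fail if the rule inspects those bits.

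### A. Payment Parameterization

Let
$$q=\frac{e^\epsilon P_1+P_0}{e^\epsilon+1}=\frac1{e^\epsilon+1}+tP_1.\tag{4}$$
Because $(e^\epsilon+1)^2/(e^{2\epsilon}-1)=1/t$, the parameters in [1, (11)–(18)] read as follows.

- If $D>0$,
$$A_{1,1}=\frac{1-q}{tD},\qquad A_{0,0}=\frac{q}{tD},\qquad A_{0,1}=A_{1,0}=0.\tag{5}$$
- If $D<0$,
$$A_{0,1}=-\frac{1-q}{tD},\qquad A_{1,0}=-\frac{q}{tD},\qquad A_{1,1}=A_{0,0}=0.\tag{6}$$

For either sign of $D$ and each $y\in\{0,1\}$, we see that
$$A_{0,y}\ge0,\qquad A_{1,y}-A_{0,y}=\frac{y-q}{tD}.\tag{7}$$
The equilibrium proof uses nothing else about these parameters.

### B. Nash Equilibrium

**Theorem 1** ([1, Theorem 1]). *Let $\sigma_i^*$ be the strategy that always participates, and reports $S_i$ with probability $\frac{e^\epsilon}{e^\epsilon+1}$ and $1-S_i$ otherwise. In the model of Section III, for every $\epsilon>0$, the profile $\sigma^*$ is a Nash equilibrium of the mechanism $R^{(N,\epsilon)}$ defined above.*

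*Proof.* Let player $i$ use any strategy $\sigma_i$ while the others follow $\sigma^*$. Write
$$\xi=\zeta(\sigma_i),\qquad p_s=\mathbb P_{\sigma_i}(X_i=1\mid S_i=s),\qquad d=p_1-p_0.$$
The others never abstain. Let $j$ be the peer assigned to $i$ when everyone participates. If this choice is random, condition on it.

*Payment.* By (7),
$$R_i^{(N,\epsilon)}(X)\le c\left(A_{0,X_j}+\mathbf 1\{X_i=1\}\,\frac{X_j-q}{tD}\right).\tag{8}$$
Indeed, this is an equality when $X_i\in\{0,1\}$, and it reads $0\le cA_{0,X_j}$ when $X_i=\perp$.

Given $S$, the variables $\mathbf 1\{X_i=1\}$ and $X_j-q$ are independent, with means $p_0+dS_i$ and $t(S_j-P_1)$, the latter by (4). Their product therefore has expectation $t\,\mathbb E[(p_0+dS_i)(S_j-P_1)]=d\,tD$. Hence
$$\mathbb E\big[R_i^{(N,\epsilon)}(X)\big]\le c\,(K+d),\tag{9}$$
where $K=\mathbb E[A_{0,X_j}]$ does not depend on $\sigma_i$. Equality holds if player $i$ never abstains.

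*Privacy.* For finite $\xi$, apply (1) to the events $\{1\}$ and $\{0,\perp\}$:
$$p_1\le e^\xi p_0,\qquad 1-p_0\le e^\xi(1-p_1).\tag{10}$$
The sum is $1+d\le e^\xi(1-d)$, that is,
$$d\le h(\xi).\tag{11}$$
This also holds for $\xi=\infty$, since $d\le1$.

*Tangent line.* The concave function $ch$ and the convex function $g$ have the same slope at $\epsilon$, by (2). Thus, for finite $\xi$,
$$c\,h(\xi)-c\,h(\epsilon)\le g'(\epsilon)(\xi-\epsilon)\le g(\xi)-g(\epsilon).\tag{12}$$
The inequality between the outer terms extends to $\xi=\infty$ by taking limits.

Combining (9), (11) and (12) gives
$$\mathbb E\big[R_i^{(N,\epsilon)}(X)\big]-g(\xi)\;\le\;cK+c\,h(\xi)-g(\xi)\;\le\;cK+c\,h(\epsilon)-g(\epsilon).$$
The strategy $\sigma_i^*$ attains the right-hand side, because it never abstains and has $d=h(\epsilon)$ and $\xi=\epsilon$. So it is a best response. □

**Remark 1.** If $g'(\epsilon)>0$, the same proof shows that $\sigma_i^*$ is the only best response. In this case $c>0$ and $g(\infty)=\infty$, so a best response has finite level and makes every step an equality. Strict concavity in (12) forces $\xi=\epsilon$. Equality in (10) then gives $p_1=1-p_0=e^\epsilon/(e^\epsilon+1)$. Finally, equality in (9) excludes abstention, since $A_{0,X_j}>0$ with positive probability given $(S,X_i)$.

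**Remark 2.** Suppose that the principal picks a peer who reported 1 whenever there is one. Let $g(\xi)=\xi$, and let all private bits equal a single fair coin, so that $A_{1,1}=A_{0,0}=2/t$. If the others follow $\sigma^*$ and $N\to\infty$, the peer's report is 1 with probability tending to one. The expected payment of $\sigma_i^*$ then tends to $c/t$. That of always reporting 1, which costs no privacy, tends to $2c/t$. So the arbitrary choice in [1] cannot include all rules that inspect the reported bits.

### C. Estimation Accuracy

For completeness, this subsection and the next prove the two remaining results of [1]. We claim no novelty for these two proofs. The estimator of [1] is
$$\hat\mu=\frac1t\left(\bar X-\frac1{e^\epsilon+1}\right),$$
where $\bar X$ is the average of the participants' reports.

**Theorem 2** ([1, Theorem 2]). *Let $\alpha>0$ and $0<\delta<1$. If $\epsilon\ge\ln\big(2+\frac1{N\alpha^2\delta}\big)$, then $\hat\mu$ is $(\alpha,\delta)$-accurate under $\sigma^*$.*

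*Proof.* Given $S$, the reports are independent, and $X_i$ has mean $\frac1{e^\epsilon+1}+tS_i$ and variance $\frac{e^\epsilon}{(e^\epsilon+1)^2}$. So $\hat\mu$ has conditional mean $\bar S$ and conditional variance
$$\frac1{N(e^\epsilon-2+e^{-\epsilon})}\le\alpha^2\delta.$$
Apply Chebyshev's inequality given $S$, and average over $S$. □

### D. Payment in the High Quality Regime

The lower bound follows from a first-order condition, as indicated in [1] and carried out for a related model in [3].

**Proposition 1** ([1, Proposition 1]). *If $\sigma^*$ is a Nash equilibrium of a mechanism with nonnegative payments, then the total expected payment at $\sigma^*$ is at least $Ng'(\epsilon)(e^\epsilon+1)$.*

*Proof.* Fix $i$ and let the others follow $\sigma^*$. Let $a$ and $b$ be her expected payments for always reporting $S_i$ and always reporting $1-S_i$, respectively. Randomized response at level $\xi>0$ has utility
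$$b+(a-b)\frac{e^\xi}{e^\xi+1}-g(\xi).$$
The derivative must vanish at $\xi=\epsilon$, so $a-b=g'(\epsilon)(e^\epsilon+1)^2/e^\epsilon$. Her expected payment at $\sigma^*$ is therefore $b+g'(\epsilon)(e^\epsilon+1)$. Use $b\ge0$ and sum over $i$. □

For the mechanism $R^{(N,\epsilon)}$, equations (5) and (6) give $K=q(1-q)/(t|D|)$. By the equality case of (9), the total expected payment at $\sigma^*$ is
$$Nc\left(t+\frac{q(1-q)}{t|D|}\right).\tag{13}$$
Suppose that $g$ is not identically zero, and let $\epsilon\to\infty$. Then $t\to1$ and $q\to P_1$, so the ratio of (13) to the lower bound tends to
$$\frac12\left(1+\frac{P_0P_1}{|D|}\right).$$
This limit equals one only when the correlation coefficient $D/(P_0P_1)$ is $\pm1$. The asymptotic optimality that [1] draws from this comparison should therefore be read as optimality up to a constant factor that depends on the prior.

## V. Conclusion

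We have proved the equilibrium theorem of [1] by bounding the utility of all strategies at once. The proof also explains the constants in the mechanism. Centering the peer's report at $q$ removes any gain from favoring one answer. Dividing by $tD$ cancels the strength and the sign of the correlation. The factor $c$ then equates marginal payment with marginal privacy cost at $\epsilon$.
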